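# Single Functional Index Models with Responses Missing at Random along Every Index: A Rigidity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Complete-case kernel estimation in the single functional index model assumes that the response Y and its observation indicator δ are independent given the projection ⟨θ, X⟩. Results that are uniform in θ need this for many indices at once. We ask when that is possible. Suppose that X satisfies a small ball condition, a thin-shell condition and Carleman's moment condition, as every nondegenerate infinite-dimensional Gaussian covariate does. Then the assumption holds for almost every index, with respect to a Gaussian measure, only if δ is independent of (X, Y) or Y is independent of (X, δ). The first two conditions also give a local law: along almost every index at which the assumption holds, the observation probability and the conditional distribution never have nonzero derivatives at the same point. If X is Gaussian and Y depends on X, through finitely many indices only, the admissible indices form a null set unless responses are missing completely at random. Counterexamples show that the main theorem fails in every finite dimension, and that none of its three conditions can be omitted.

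**Keywords:** conditional independence, conditional quantile, functional single index model, missing at random, random projection, small ball probability

**JEL Classification:** C13, C14, C24

## 1. Introduction

The single functional index model replaces a curve X by one projection ⟨θ, X⟩ (Aït-Saïdi et al., 2008). When responses are missing, the usual hypothesis is missingness at random (MAR) given the whole covariate, as in Cheng (1994), Ferraty, Sued and Vieu (2013) and Ling, Liang and Vieu (2015). Kadiri, Mekki and Rabhi (2023) combine the two settings to estimate conditional distributions and quantiles. Their MAR hypothesis conditions on the projection alone, and their final results are uniform over a compact set of indices. The hypothesis is therefore needed along every index of that set.

This raises a question that appears not to have been studied: **which missingness mechanisms are at random along every index?** There are two obvious ones:

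1. δ is independent of (X, Y), that is, responses are missing completely at random (MCAR).
2. Y is independent of (X, δ), so that there is nothing to predict.

We call these mechanisms *trivial*. In each finite dimension there are others, even for a standard Gaussian covariate. We prove that for a large class of functional covariates there are none (Theorem 4.1).

The closest earlier results are of two kinds. First, Cuesta-Albertos, Fraiman and Ransford (2007) showed, under a moment condition, that one random projection suffices to decide whether two laws are equal. Cuesta-Albertos et al. (2019) did the same for the hypothesis E[U | X] = 0. These hypotheses are linear in the underlying measure. Conditional independence is quadratic, and here the analogous equivalence is false: in our setting, MAR along a random index is far stronger than MAR given X.

Second, some reductions of X are known to preserve ignorability, such as the propensity score (Rosenbaum and Rubin, 1983) and the prognostic score (Hansen, 2008). D'Amour and Franks (2021) found a quadric of linear projections without confounding bias, for finite-dimensional Gaussian covariates and single-index models for both treatment and outcome; see also Clivio et al. (2026). Those works construct admissible projections. We bound the size of the set of all of them. No model is imposed on δ, and Theorems 3.1 and 4.1 impose neither a model nor smoothness on Y.

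The proofs use three classical ideas. Typical projections of a measure with small energy have smooth densities (Peres and Schlag, 2000). Derivatives of a Radon transform in the direction and in the offset are related (John, 1938). Under a thin-shell condition, random projections are nearly Gaussian (Sudakov, 1978; Diaconis and Freedman, 1984; Hall and Li, 1993). The new step applies them to the 2 × 2 determinant that expresses conditional independence. The average of the second derivatives in θ over infinitely many directions is a Lévy Laplacian, which obeys the first-order Leibniz rule (Feller, 2005). On projected densities it equals the second derivative in the offset, which does not obey that rule. The discrepancy must vanish, and this gives the local law.

Section 2 presents the model and the hypotheses. Section 3 treats one random index. Section 4 treats sets of indices and draws the consequences for quantile estimation. Section 5 contains the counterexamples.

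## 2. Model and estimator

### 2.1. The functional framework

Let X take values in a separable infinite-dimensional Hilbert space $\mathcal H$, let Y be real, and let δ ∈ {0, 1} indicate that Y is observed. Write ⊥ for independence, and put

$$T_\theta=\langle\theta,X\rangle,\qquad \mathcal M=\{\theta\in\mathcal H:\ \delta\perp Y\mid T_\theta\}.$$

The set $\mathcal M$ is unchanged if X is translated. It is also a cone, so the normalisation of θ is immaterial. Let

$$p(\theta,t)=\mathbb P(\delta=1\mid T_\theta=t),\qquad F(\theta,y,t)=\mathbb P(Y\le y\mid T_\theta=t),$$

and let $\vartheta_\theta(\gamma,t)$ be the γ-quantile of $F(\theta,\cdot,t)$. Primes denote derivatives in t, and C denotes a generic constant.

Sets of indices are measured by a centred Gaussian measure ν on $\mathcal H$ with injective covariance Q. Nonempty open sets have positive measure, and compact sets can have measure arbitrarily close to one. By the Cameron–Martin theorem, translation by an element of the dense subspace $Q^{1/2}\mathcal H$ preserves ν-null sets (Bogachev, 1998).

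### 2.2. The estimators

For an i.i.d. sample and $t=\langle\theta,x\rangle$, the estimator of Kadiri et al. (2023) is

$$\hat F(\theta,y,t)=\frac{\sum_{i=1}^n\delta_iK\big(h_n^{-1}|t-\langle\theta,X_i\rangle|\big)H\big(g_n^{-1}(y-Y_i)\big)}{\sum_{i=1}^n\delta_iK\big(h_n^{-1}|t-\langle\theta,X_i\rangle|\big)}.$$

Its γ-quantile is denoted by $\hat\vartheta_\theta(\gamma,t)$. We take K bounded, nonnegative and supported in [0, 1], with positive integral, and H a distribution function. The bandwidths satisfy $h_n,g_n\to0$ and $nh_n/\log n\to\infty$.

### 2.3. Assumptions on the functional variable

**(H1)** For each N ≥ 1 there is $C_N$ such that, for all h > 0,
$$\sup_{x\in\mathcal H}\mathbb P\big(\|Q^{1/2}(X-x)\|\le h\big)\le C_Nh^N.$$

**(H2)** $\mathbb E\|X\|^4<\infty$, and there are $\eta_1,\eta_2,\ldots\in\mathcal H$ whose scores $\xi_j=\langle\eta_j,X\rangle$ satisfy:

(i) $\mathbb E(\sum_jc_j\xi_j)^2\le C\sum_jc_j^2$ for all finite sequences $(c_j)$;

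(ii) $k^{-1}\sum_{j\le k}\xi_j^2\to1$ in $L^2$.

**(H3)** The moments $m_k=\mathbb E\|X\|^k$ are finite, and $\sum_km_k^{-1/k}=\infty$.

Comments on the hypotheses:

1. (H1) says that small ball probabilities decay faster than any power.
2. (H2)(i) holds for standardised principal component scores. (H2)(ii) is the thin-shell condition, and it does not require independent scores.
3. (H3) is Carleman's condition. It holds if $\mathbb Ee^{c\|X\|}<\infty$ for some c > 0, and it is used only through the following result.

**Projection theorem** (Cuesta-Albertos et al., 2019, Theorem 2.4). *Assume (H3) and $\mathbb EU^2<\infty$. If $\mathbb E[U\mid T_\theta]=0$ a.s. for all θ in a set of positive ν-measure, then $\mathbb E[U\mid X]=0$ a.s.*

**Proposition 2.1.** *(H1) and (H2) hold for every ν in each of the following cases.*

*(a) $X=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, where $(e_j)$ is an orthonormal basis and the $\lambda_j>0$ are summable. The $\xi_j$ are independent, centred and of unit variance, each has a bounded density, and $\sup_j\mathbb E\xi_j^4<\infty$.*

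*(b) The law of X has a density in $L^q$, for some q > 1, with respect to a centred Gaussian law with injective covariance. In this case (H3) also holds.*

**Proof.** In case (a), (H2) is immediate with $\eta_j=e_j/\sqrt{\lambda_j}$. Given N, choose $v_i=Q^{1/2}w_i$ so close to $e_i$ that the matrix $(\langle v_i,e_j\rangle)_{i,j\le N}$ is invertible. Conditioning on $(\xi_j)_{j>N}$ shows that $(\langle v_i,X\rangle)_{i\le N}$ has a bounded density. Since $|\langle v_i,X-x\rangle|\le\|w_i\|\,\|Q^{1/2}(X-x)\|$, (H1) follows.

In case (b), the Gaussian law satisfies (a). Under that law, all moments of a linear combination of scores are comparable, the convergence in (H2)(ii) holds in every $L^s$ with $s<\infty$, and $\|X\|$ has all exponential moments. Hölder's inequality transfers the three hypotheses to X. In (H1) it replaces N by N(1 − 1/q), which is harmless because N is arbitrary. ∎

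Case (b) includes Gaussian processes conditioned to lie in a ball. By Girsanov's theorem it also includes solutions of $dX_s=b(X_s)\,ds+dW_s$, $X_0=0$, with b bounded, viewed in $L^2[0,1]$.

In the proofs we may and do assume that **every $\eta_j$ lies in $Q^{1/2}\mathcal H$**. Indeed, move each $\eta_j$ by at most $2^{-j}$ into this dense subspace. Then $\sum c_j\xi_j$ changes by at most $(\sum c_j^2)^{1/2}\|X\|$, and $(k^{-1}\sum_{j\le k}\xi_j^2)^{1/2}$ changes by at most $k^{-1/2}\|X\|$. So (H2) is preserved.

## 3. Missingness at random along one random index

**Theorem 3.1.** *Assume (H1) and (H2). For ν-almost every θ, the variable $T_\theta$ has a smooth density, and $p(\theta,\cdot)$ and $F(\theta,y,\cdot)$, $y\in\mathbb Q$, have smooth versions on the set $J_\theta$ where this density is positive. For ν-almost every $\theta\in\mathcal M$,*

$$p'(\theta,t)\,F'(\theta,y,t)=0\qquad\text{for all }t\in J_\theta,\ y\in\mathbb Q.\tag{3.1}$$

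*In particular, for such θ, all conditional quantiles of Y are constant on any subinterval of $J_\theta$ on which $p'(\theta,\cdot)$ does not vanish.*

**Proof.** For a real $f\in L^2(\mathbb P)$, put $\psi_f(\theta,r)=\mathbb E[fe^{irT_\theta}]$. The proof rests on three lemmas.

**Lemma 3.1.** *Under (H1), for each N, uniformly in $\zeta\in\mathcal H$ and $r\in\mathbb R$,*

$$\int|\psi_f(\theta+\zeta,r)|^2\,\nu(d\theta)\le C\,\mathbb Ef^2\,(1+|r|)^{-N}.$$

**Proof.** Let $(\tilde X,\tilde f)$ be an independent copy of (X, f). The integral equals

$$\mathbb E\Big[f\tilde f\,e^{ir\langle\zeta,X-\tilde X\rangle}\,e^{-r^2\|Q^{1/2}(X-\tilde X)\|^2/2}\Big].$$

By the inequality $2|f\tilde f|\le f^2+\tilde f^2$ and symmetry, this is at most $\mathbb Ef^2\cdot\sup_x\mathbb Ee^{-r^2R_x^2/2}$, where $R_x=\|Q^{1/2}(X-x)\|$. The supremum is at most one. For r ≠ 0, (H1) also gives

$$\mathbb Ee^{-r^2R_x^2/2}=\int_0^\infty\mathbb P(R_x\le s/|r|)\,se^{-s^2/2}\,ds\le C|r|^{-N}.\qquad∎$$

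Consequently, for ν-almost every θ, the signed measure $B\mapsto\mathbb E[f;T_\theta\in B]$ has the smooth density

$$u_f(\theta,t)=\frac1{2\pi}\int e^{-irt}\psi_f(\theta,r)\,dr.$$

Set $u_f=0$ at the remaining θ, so that $u_f$ is jointly Borel. By Plancherel's identity, each of the maps $f\mapsto u_f,\ u_f',\ u_f''$ is linear and bounded from $L^2(\mathbb P)$ to $\mathbb L=L^2(\nu\otimes dt)$.

Write $I=1\{Y\le y\}$. On $J_\theta=\{u_1>0\}$ we have $p=u_\delta/u_1$ and $F=u_I/u_1$, which proves the smoothness assertion. Outside a ν-null set, θ belongs to $\mathcal M$ exactly when

$$D(\theta,t):=u_1u_{\delta I}-u_\delta u_I=0\qquad\text{for all }t\in\mathbb R,\ y\in\mathbb Q.\tag{3.2}$$

So $\mathcal M$ differs by a null set from a Borel set, with which we identify it for the rest of this section. Fix $y\in\mathbb Q$.

**Lemma 3.2.** *Assume (H1) and $\mathbb E\|X\|^4<\infty$. Let $\eta\in Q^{1/2}\mathcal H$ and $\xi=\langle\eta,X\rangle$. Then, $\nu\otimes dt$-almost everywhere on $\mathcal M\times\mathbb R$,*

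$$u_{\xi^2}''u_{\delta I}+2u_\xi'u_{\delta I\xi}'+u_1u_{\delta I\xi^2}''=u_{\delta\xi^2}''u_I+2u_{\delta\xi}'u_{I\xi}'+u_\delta u_{I\xi^2}''.\tag{3.3}$$

**Proof.** Put $\theta_s=\theta+s\eta$, and let $f\in\{1,\delta,I,\delta I\}$. For m = 0, 1, 2,

$$\partial_s^m\psi_f(\theta_s,r)=(ir)^m\psi_{f\xi^m}(\theta_s,r).$$

By Lemma 3.1, for ν-almost every θ the right side is integrable in (s, r) over $[-L,L]\times\mathbb R$ for every L. Fix such a θ and any t. Fubini's theorem, applied against test functions of s, shows that $s\mapsto u_f(\theta_s,t)$ belongs to $W^{2,1}_{\rm loc}(\mathbb R)$, with weak derivatives

$$\partial_su_f=-u_{f\xi}',\qquad\partial_s^2u_f=u_{f\xi^2}''.$$

The space $W^{2,1}_{\rm loc}(\mathbb R)$ is an algebra in which Leibniz's rule holds. Hence $s\mapsto D(\theta_s,t)$ belongs to it, and its second derivative is the difference between the two sides of (3.3).

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applying this twice and using (3.2), we find that (3.3) holds at $(\theta_s,t)$ for almost every s such that $\theta_s\in\mathcal M$.

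Let $E\subset\mathcal M\times\mathbb R$ be the Borel set where (3.3) fails. By Fubini's theorem, the set $\{(\theta,t):(\theta+s\eta,t)\in E\}$ is null for some s. The Cameron–Martin theorem then shows that E is null. ∎

**Lemma 3.3.** *Under (H1) and (H2), for every bounded f, as k → ∞,*

$$\frac1k\sum_{j\le k}u''_{f\xi_j^2}\to u_f''\ \text{ in }\mathbb L,\qquad\frac1k\sum_{j\le k}\|u'_{f\xi_j}\|_{\mathbb L}^2\to0.$$

**Proof.** The first limit follows from (H2)(ii), because $f\mapsto u_f''$ is linear and bounded. The second quantity equals $(2\pi)^{-1}\int r^2a_k(r)\,dr$, where

$$a_k(r)=\frac1k\sum_{j\le k}\int|\psi_{f\xi_j}(\theta,r)|^2\,\nu(d\theta).$$

By duality, (H2)(i) gives $\sum_j|\mathbb E[V\xi_j]|^2\le C\,\mathbb E|V|^2$ for every complex $V\in L^2$. Taking $V=fe^{irT_\theta}$ yields $a_k(r)\le C/k$. Since $\sup_j\mathbb E\xi_j^2<\infty$, Lemma 3.1 yields $a_k(r)\le C(1+|r|)^{-4}$. Dominated convergence completes the proof. ∎

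To finish the proof of Theorem 3.1, average (3.3) over $\eta=\eta_1,\ldots,\eta_k$. By Lemma 3.3 and the Cauchy–Schwarz inequality, each term converges in $L^1(\nu\otimes dt)$, and the two middle terms tend to zero. Therefore, for almost every $\theta\in\mathcal M$ and, by continuity, for all t,

$$u_1''u_{\delta I}+u_1u_{\delta I}''=u_\delta''u_I+u_\delta u_I''.$$

On the other hand, $D''=0$ by (3.2). Subtracting the two identities leaves

$$u_1'u_{\delta I}'=u_\delta'u_I'.$$

On $J_\theta$ we have $u_\delta=pu_1$, $u_I=Fu_1$ and $u_{\delta I}=pFu_1$. Expanding the derivatives gives

$$u_\delta'u_I'-u_1'u_{\delta I}'=u_1^2\,p'F'.\tag{3.4}$$

This proves (3.1), since there are only countably many y. ∎

**Remark 3.1.** For $\theta\in\mathcal M$, the function F coincides with the complete-case conditional distribution wherever p > 0. So (3.1) restricts the law of the *observed* data. Under (H1) and (H2), MAR along a random index is thus a refutable hypothesis, unlike MAR given X.

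## 4. Missingness at random uniformly in the index

### 4.1. Almost every index

**Theorem 4.1.** *Assume (H1) and (H2).*

*(a) If $\nu(\mathcal M)=1$, then for every $\theta\in\mathcal H$, either $\delta\perp(T_\theta,Y)$ or $Y\perp(T_\theta,\delta)$. In particular, $\mathcal M=\mathcal H$.*

*(b) If (H3) also holds, then*

$$\nu(\mathcal M)=1\iff\mathcal M=\mathcal H\iff\delta\perp(X,Y)\ \text{ or }\ Y\perp(X,\delta).$$

**Proof.** Let Z be a standard normal variable independent of (X, Y, δ), and let $\varphi_\tau$ be the N(0, τ) density. For a projection T of X and a bounded function f of (Y, δ), put

$$U_f(\tau,t)=\mathbb E[f\varphi_\tau(t-T)].$$

The relation $\delta\perp Y\mid T+\sqrt\tau Z$ is equivalent to

$$U_1U_{\delta I}=U_\delta U_I\qquad\text{for all }t\in\mathbb R,\ y\in\mathbb Q.\tag{4.1}$$

The first lemma shows that the scores $\xi_j$ can imitate the external noise Z. The second shows that conditional independence cannot survive a whole range of noise levels.

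**Lemma 4.1.** *Assume (H1), (H2) and $\nu(\mathcal M)=1$, and fix τ > 0. Then (4.1) holds with $T=T_\theta$ for ν-almost every θ.*

**Proof.** Let $G_1,G_2,\ldots$ be independent standard normal variables, independent of everything else, and put $\zeta_k=(\tau/k)^{1/2}\sum_{j\le k}G_j\eta_j$. Fix $f\in\{1,\delta,I,\delta I\}$ and $r\in\mathbb R$. With $c=\tau r^2/2$, let

$$\Delta_k(r)=\mathbb E_G\int\big|\psi_f(\theta+\zeta_k,r)-e^{-c}\psi_f(\theta,r)\big|^2\,\nu(d\theta).$$

Write the square with an independent copy of the data, marked by a tilde, and integrate over G first. This gives $\Delta_k(r)\le\mathbb E|W_k|$, where

$$W_k=e^{-c(S_k+\tilde S_k-2R_k)}-e^{-c(1+S_k)}-e^{-c(1+\tilde S_k)}+e^{-2c},$$

$$S_k=\frac1k\sum_{j\le k}\xi_j^2,\qquad R_k=\frac1k\sum_{j\le k}\xi_j\tilde\xi_j.$$

By (H2)(i), the matrix $(\mathbb E\xi_i\xi_j)_{i,j\le k}$ has bounded operator norm. Hence

$$\mathbb ER_k^2=k^{-2}\sum_{i,j\le k}(\mathbb E\xi_i\xi_j)^2\le C/k.$$

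Together with (H2)(ii), this gives $W_k\to0$ in probability. Since $|W_k|\le4$, we get $\Delta_k(r)\to0$.

Lemma 3.1 is uniform in ζ, so $\Delta_k(r)\le C(1+|r|)^{-2}$. Dominated convergence and Plancherel's identity now give

$$u_f(\theta+\zeta_k,t)\to U_f(\tau,t)\quad\text{in }L^2(\mathbb P_G\otimes\nu\otimes dt).$$

Since $\zeta_k\in Q^{1/2}\mathcal H$, relation (3.2) holds at $\theta+\zeta_k$ almost surely. Products of $L^2$-convergent sequences converge in $L^1$. Thus (4.1) holds for almost every (θ, t), and then for all t by continuity. ∎

**Lemma 4.2.** *If (4.1) holds for a set of values of τ with an accumulation point in (0, ∞), then δ ⊥ T or Y ⊥ T.*

**Proof.** Each $U_f$ is real analytic in τ > 0 and in t. Hence (4.1) holds for all τ > 0. Each $U_f$ also solves the heat equation $U_f''=2\partial_\tau U_f$. Applying $\partial_t^2-2\partial_\tau$ to (4.1) gives $U_1'U_{\delta I}'=U_\delta'U_I'$. Since $U_1>0$, the computation (3.4) gives

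$$(U_\delta/U_1)'\,(U_I/U_1)'=0.$$

Take τ = 1. Both ratios are analytic in t, so either the first is constant, or the second is constant for every y. If $U_f=aU_1$ for a constant a, Fourier transformation gives $\mathbb E[(f-a)e^{irT}]=0$ for all r. Hence $\mathbb E[f\mid T]=a$, which proves the lemma. ∎

We now prove (a). Apply Lemma 4.1 to all rational τ > 0, and then apply Lemma 4.2. For almost every θ, we obtain $\delta\perp T_\theta$ or $Y\perp T_\theta$. Combined with $\theta\in\mathcal M$, this places θ in one of the sets

$$A=\{\theta:\delta\perp(T_\theta,Y)\},\qquad B=\{\theta:Y\perp(T_\theta,\delta)\}.$$

Both sets are closed, because independence is preserved under almost sure limits. Their union has full measure, so it equals $\mathcal H$. Both are contained in $\mathcal M$, and (a) follows.

For (b), a trivial mechanism clearly has $\mathcal M=\mathcal H$. Conversely, if $\nu(\mathcal M)=1$, then ν(A) > 0 or ν(B) > 0. In the first case, apply the projection theorem to $U=(\delta-\mathbb E\delta)I$. It gives $\mathbb E[U\mid X]=0$ for every y, so that

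$$\nu(A)>0\ \Longrightarrow\ \delta\perp(X,Y).\tag{4.2}$$

In the second case, apply it to $U=(I-\mathbb EI)1\{\delta=i\}$ for i = 0, 1. This gives $Y\perp(X,\delta)$. ∎

### 4.2. Smaller sets of indices

Call the response *active along θ* if $J_\theta$ is an interval and there is no nonempty open subinterval on which all the functions $F(\theta,y,\cdot)$, $y\in\mathbb Q$, are constant.

**Theorem 4.2.** *(a) Assume (H1)–(H3). If the response is both active and MAR along every index in a set of positive ν-measure, then it is MCAR.*

*(b) Let X be centred Gaussian with injective covariance. Suppose that Y is not independent of X, and that $Y\perp X\mid(T_{\theta_1},\ldots,T_{\theta_q})$ for some finite family of indices. Then, whatever the missingness mechanism, either the response is MCAR or $\nu(\mathcal M)=0$.*

**Proof.** (a) For almost every θ in the given set, (3.1) holds. If $p'(\theta,t)\ne0$ at some $t\in J_\theta$, then every $F(\theta,y,\cdot)$ is constant near t, which is excluded. So $p(\theta,\cdot)$ is constant on the interval $J_\theta$, and θ ∈ A. Now apply (4.2).

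(b) We may take $\theta_1,\ldots,\theta_q$ linearly independent. Put $V=(T_{\theta_1},\ldots,T_{\theta_q})$. Almost every θ lies outside the span of the $\theta_i$. For such θ we have $J_\theta=\mathbb R$. Moreover, given $T_\theta=t$, the vector V is Gaussian, with mean linear in t and a fixed nonsingular covariance. Thus

$$F(\theta,y,t)=\mathbb E\big[\mathbb P(Y\le y\mid V)\mid T_\theta=t\big]$$

is real analytic in t.

Choose a rational y for which $\mathbb E[I\mid X]$ is not constant. By the projection theorem, applied to $I-\mathbb EI$, the function $F(\theta,y,\cdot)$ is nonconstant for almost every θ. Being analytic, it is then constant on no interval. So the response is active along almost every index, and (a) applies. ∎

An index set restricted by entropy conditions may be ν-null. The next result covers even curves of indices, when one index drives both the response and the missingness.

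**Proposition 4.1.** *Let X be centred Gaussian with injective covariance, and let $(Y,\delta)\perp X\mid T_{\theta_0}$ for some $\theta_0\ne0$. Suppose that neither Y nor δ is independent of X. Then the set*

$$\big\{|\mathrm{corr}(T_\theta,T_{\theta_0})|:\ \theta\in\mathcal M\setminus\{0\}\big\}$$

*has no accumulation point in (0, 1). In particular, $\mathcal M\setminus\{0\}$ contains no continuous arc along which this absolute correlation varies.*

**Proof.** If the absolute correlation is ρ ∈ (0, 1), then $T_\theta$ is a nonzero multiple of $T_{\theta_0}+\sqrt\tau Z$, with $\tau=(\rho^{-2}-1)\operatorname{Var}T_{\theta_0}$. Here Z is standard normal, is a function of X, and is independent of $T_{\theta_0}$. By hypothesis it is therefore independent of $(T_{\theta_0},Y,\delta)$. So $\theta\in\mathcal M$ gives (4.1) for $T=T_{\theta_0}$ and this τ.

If there were an accumulation point, Lemma 4.2 would make δ or Y independent of $T_{\theta_0}$, and hence of X. ∎

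### 4.3. Conditional quantile estimation

Call the estimator *consistent along θ* if, for almost every t under the law of $T_\theta$ and almost every γ ∈ (0, 1), we have $\hat\vartheta_\theta(\gamma,t)\to\vartheta_\theta(\gamma,t)$ in probability.

**Corollary 4.1.** *Assume the conditions of Section 2.2, and that $\mathbb P(\delta=1\mid X)>0$ almost surely.*

*(a) Under (H1)–(H3), the estimator is consistent along ν-almost every index if and only if the mechanism is trivial.*

*(b) Under the hypotheses of Theorem 4.2(b), unless the response is MCAR, the estimator is inconsistent along ν-almost every index.*

**Proof.** It suffices to show that, for almost every θ, consistency along θ is equivalent to $\theta\in\mathcal M$. Take θ such that $u_\delta$ and all $u_{\delta I}$, $y\in\mathbb Q$, are continuous. Write $K_i=K(h_n^{-1}|t-\langle\theta,X_i\rangle|)$. Bernstein's inequality gives, almost completely,

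$$\frac1{nh_n}\sum_i\delta_iK_i1\{Y_i\le y\}\to2u_{\delta I}(\theta,t)\int_0^1K.$$

The same holds without the indicator, with $u_\delta$ in the limit. For rational $y_1<y<y_2$,

$$H\Big(\frac{y-y_1}{g_n}\Big)1\{Y_i\le y_1\}\le H\Big(\frac{y-Y_i}{g_n}\Big)\le1\{Y_i\le y_2\}+H\Big(\frac{y-y_2}{g_n}\Big).$$

Hence, for almost every t, $\hat F(\theta,\cdot,t)$ converges weakly, almost surely, to the law of Y given $T_\theta=t$ and δ = 1. Its quantiles converge to those of this law at all but countably many levels. Consistency therefore means that this law equals $F(\theta,\cdot,t)$ for almost every t. Since p > 0, this is the statement $\theta\in\mathcal M$. ∎

## 5. The role of the hypotheses

Write $\delta^*=2\delta-1$. If Y ∈ {−1, 1}, then $\theta\in\mathcal M$ exactly when

$$\mathbb E[\delta^*Y\mid T_\theta]=\mathbb E[\delta^*\mid T_\theta]\,\mathbb E[Y\mid T_\theta].$$

The conditional means of $\delta^*$, Y and $\delta^*Y$ given X can be prescribed freely, provided that their absolute values sum to at most one. In every example below, both δ and Y depend on X, so the mechanism is nontrivial.

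**Example 5.1 (finite dimension).** Let X be standard Gaussian in $\mathbb R^d$, and let $w=e^{-\|X\|^2/2}$. Prescribe

$$\mathbb E[\delta^*\mid X]=\mathbb E[Y\mid X]=\frac w4,\qquad\mathbb E[\delta^*Y\mid X]=\Big(\frac34\Big)^{(d-1)/2}\frac{w^2}{16}.$$

For a unit vector θ,

$$\mathbb E[w\mid T_\theta]=2^{-(d-1)/2}e^{-T_\theta^2/2},\qquad\mathbb E[w^2\mid T_\theta]=3^{-(d-1)/2}e^{-T_\theta^2}.$$

So MAR holds along every nonzero index.

There are also examples that are MAR given X. Let X be standard Gaussian in $\mathbb R^d$ conditioned on the unit ball. Put $Y=\|X\|$ and $\mathbb P(\delta=1\mid X)=1/2+\langle e_1,X\rangle/4$. For a unit vector θ, the orthogonal map $x\mapsto2\langle\theta,x\rangle\theta-x$ preserves $T_\theta$ and Y. Hence $\mathbb P(\delta=1\mid T_\theta,Y)=1/2+\langle e_1,\theta\rangle T_\theta/4$, which does not involve Y.

**Example 5.2 (the thin shell cannot be omitted).** Let G be centred Gaussian in $\mathcal H$ with injective covariance, and let ε > 0. Let S be independent of G, with density proportional to $s^{-1/2}$ on [1, 1 + 2ε). Put $X=G/\sqrt S$.

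Then (H1) and (H3) hold. With the $\eta_j$ that standardise the principal components of G, all of (H2) holds except that the limit in (ii) is 1/S. This limit is arbitrarily close to one when ε is small. It also shows that S is almost surely a function of X.

Write $S=1+\varepsilon(S_1+S_2)$, with $S_1\in\{0,1\}$ and $S_2\in[0,1)$. Let θ ≠ 0 and $\sigma^2=\operatorname{Var}\langle\theta,G\rangle$. Given $T_\theta=t$, the density of S is proportional to $e^{-st^2/(2\sigma^2)}$ on [1, 1 + 2ε). It factorises, so $S_1\perp S_2\mid T_\theta$.

Take $Y=S_2$ and $\mathbb P(\delta=1\mid X)=(1+S_1)/3$. Then MAR holds given X and along every nonzero index. Moreover, $p'F'\ne0$ for t ≠ 0 and 0 < y < 1. Both Theorem 3.1 and Theorem 4.1 fail.

**Example 5.3 (the small ball condition cannot be omitted).** Let $X=\sum_j4^{-j}\xi_je_j$, where the $\xi_j$ are independent random signs. Then (H2) and (H3) hold. We show, by the covering argument used for embeddings of fractal sets (Hunt and Kaloshin, 1999), that almost every projection is injective on the support $\mathcal C$ of X.

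The set $\{z\in\mathcal C-\mathcal C:\|Q^{1/2}z\|\ge1/m\}$ is covered by at most $3^n$ balls of radius $2\cdot4^{-n}$, centred at points $z_i$ of the set. If $\|\theta\|\le m$ and θ is orthogonal to a point of the set, then $|\langle\theta,z_i\rangle|\le2m4^{-n}$ for some i. Such θ have ν-measure at most $Cm^2(3/4)^n$. Let n → ∞ and take the union over m.

Thus $T_\theta$ determines X for almost every θ, and every mechanism with δ ⊥ Y | X has $\nu(\mathcal M)=1$. One such mechanism is $Y=\xi_1$, $\mathbb P(\delta=1\mid X)=1/2+\xi_1/4$.

**Example 5.4 (Carleman's condition cannot be omitted from Theorem 4.1(b)).** Take X as in Proposition 2.1(a), with $\xi_1,\xi_2$ standardised Student variables with five degrees of freedom. Let w be their joint density. Choose nonzero real Schwartz functions $\chi_1,\chi_2$ on $\mathbb R^2$ whose Fourier transforms are supported in $\{|\omega_1|>|\omega_2|\}$ and $\{|\omega_2|>|\omega_1|\}$ respectively. The ratios $\chi_i/w$ are bounded. For small c > 0, prescribe

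$$\mathbb E[\delta^*\mid X]=c\,\frac{\chi_1}{w}(\xi_1,\xi_2),\qquad\mathbb E[Y\mid X]=c\,\frac{\chi_2}{w}(\xi_1,\xi_2),\qquad\mathbb E[\delta^*Y\mid X]=0.$$

Put $\omega=(\sqrt{\lambda_j}\langle\theta,e_j\rangle)_{j=1,2}$. By independence of the scores, $\mathbb E[\delta^*e^{irT_\theta}]$ has the factor $\hat\chi_1(r\omega)$, and $\mathbb E[Ye^{irT_\theta}]$ has the factor $\hat\chi_2(r\omega)$. For each θ, one of these factors vanishes for all r. So $\mathbb E[\delta^*\mid T_\theta]=0$ or $\mathbb E[Y\mid T_\theta]=0$, and $\mathcal M=\mathcal H$.

**Example 5.5 (an open set of indices is not enough).** Let X be centred Gaussian with injective covariance, and let $B_1,B_2$ be disjoint closed balls of positive radius. Prescribe

$$\mathbb E[\delta^*\mid X]=\tfrac12\,1_{B_1}(X),\qquad\mathbb E[Y\mid X]=\tfrac12\,1_{B_2}(X),\qquad\mathbb E[\delta^*Y\mid X]=0.$$

The indices that project the two balls onto disjoint intervals form a nonempty open subset of $\mathcal M$. Along them, both p and F vary, but on disjoint sets. So (3.1) cannot be strengthened to say that one of the two functions is constant, and Theorem 4.2 needs a hypothesis on the response.

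## 6. Conclusion

For functional covariates satisfying (H1)–(H3), missingness at random along almost every index holds only for the two trivial mechanisms. This is a property of infinite dimension, and none of the three hypotheses can be omitted.

The results do not affect complete-case estimation at a particular index where MAR holds, such as a true index that drives both Y and δ. They do affect the use of the same estimator across a family of indices. For a Gaussian covariate and a finite-index response that depends on it, any mechanism other than MCAR makes the estimator inconsistent along almost every index.

We have not determined whether the isolated correlations in (0, 1) allowed by Proposition 4.1 can occur when δ ⊥ Y | X. This amounts to asking whether two bounded nonconstant real functions on $\mathbb R$ can be uncorrelated under every translate of one Gaussian law.
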